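\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\meff}{m_{\mathrm{eff}}}
\newcommand{\wt}{\widetilde}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Minimax and Gap-Dependent Cooperative Learning in Adversarial and Stochastic MDPs with Unknown Sharing of Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $m$ agents that learn one episodic Markov decision process (MDP) with unknown transitions and pool their observations.
The agents form hidden groups of size at most $b$, and the members of a group face the same realization of the MDP.
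The cases $b=1$ and $b=m$ are the \emph{fresh} and \emph{non-fresh} models of Lancewicki, Rosenberg and Mansour.
We prove that a single algorithm, which knows neither the groups, nor $b$, nor the nature of the costs, has with high probability individual regret
$\wt O(H\sqrt K+\sqrt{H^3S(A+b)K/m})$ against an adaptive adversary.
Here $S$, $A$, $H$ and $K$ are the numbers of states, actions, steps and episodes.
When the costs are stochastic the first term disappears, and if optimal actions are unique the same algorithm also has a gap-dependent bound that is polylogarithmic in $K$.
Lower bounds show that the leading terms of all three guarantees are optimal up to logarithmic factors, for every $m$ and $b$.
The algorithm is obtained from a minimax argument and is not computationally efficient.
\end{abstract}

\section{Introduction}

\begin{table}[t]
\caption{Individual regret under unknown transitions, without logarithmic factors and lower order terms. Each entry of the last column is matched by Theorem~\ref{thm:lower}, and all of them are attained by one algorithm. (*) Needs $m\ge\sqrt K$ and $S\ge A$.}
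\begin{center}\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|c|c|c|c|}
\hline
Randomness & Cost & \citet{lrm} & This paper\\
\hline\hline
fresh & adversarial & $\sqrt{H^2K}+\sqrt{\frac{H^4S^2AK}{m}}$ & $\sqrt{H^2K}+\sqrt{\frac{H^3SAK}{m}}$\\
\hline
non-fresh & adversarial & $\sqrt{H^4S^2K}$ (*) & $\sqrt{H^3SK}+\sqrt{\frac{H^3SAK}{m}}$\\
\hline
non-fresh & stochastic & $\sqrt{H^5SK}+\sqrt{\frac{H^7SAK}{\sqrt m}}$ & $\sqrt{H^3SK}+\sqrt{\frac{H^3SAK}{m}}$\\
\hline
groups of size $\le b$ & adversarial & -- & $\sqrt{H^2K}+\sqrt{\frac{H^3S(A+b)K}{m}}$\\
\hline
groups of size $\le b$ & stochastic & -- & $\sqrt{\frac{H^3S(A+b)K}{m}}$\\
\hline
groups of size $\le b$ & stochastic, gaps $\Delta$ & -- & $\frac{H^2}{m}\sum_{u}\big(\frac{b}{\Delta(u)}+\sum_{a\ne a^\star(u)}\frac1{\Delta(u,a)}\big)$\\
\hline
\end{tabular}
\label{tab}
\end{center}
\end{table}

Agents that explore the same environment can learn faster by exchanging what they see.
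How much they gain depends on how independent their experience is.
\citet{lrm} formalized the two extremes for episodic MDPs.
Under fresh randomness every agent receives its own samples.
Under non-fresh randomness one realization of the MDP serves the whole team, so two agents see different things only if they act differently.
They found the optimal regret for stochastic costs with fresh randomness, and for adversarial costs with known transitions.
Three settings with unknown transitions stayed open.
The widest gap was for adversarial costs with non-fresh randomness, where their guarantee needs $\sqrt K$ agents.

In this paper we close these gaps inside a model that contains both extremes.
In each episode the team is split into groups, and each group has its own realization.
A fleet of vehicles spread over several cities is an example.
The groups are hidden from the team and may change between episodes.
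We also go beyond the worst case, and ask how much cooperation helps when the MDP has positive gaps.

We make four contributions, collected in Table~\ref{tab}.
First, we determine the minimax regret for adversarial costs and unknown transitions, for every team size and every bound $b$ on the group size.
With fresh randomness this removes a factor of $\sqrt{HS}$.
With non-fresh randomness it removes the same factor and lowers the number of agents needed from $\sqrt K$ to $A$.
In between, it shows that groups of up to $A$ agents cost only a constant factor.
Second, for stochastic costs we prove a gap-dependent bound in which the sum over suboptimal actions is divided by $m$, whatever the groups are.
Sharing is paid for only once per state and step.
Third, one algorithm has all these guarantees at once, with high probability and against an adaptive adversary, without being told which setting it faces.
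Finally, we prove matching lower bounds for every partition of the team.

Our results are statistical.
Unlike the algorithms of \citet{lrm}, ours is the solution of a very large zero-sum game, and we have no efficient implementation of it.
Like theirs, our bounds have additive terms that are polynomial in $H,S,A$, so the comparison in Table~\ref{tab} concerns large $K$.

\subsection{Related Work}

\textbf{Cooperative learning.}
Cooperation in adversarial bandits was studied by \citet{cgmm}.
The work closest to ours is \citet{lrm}.
Our variance bound for agents in a common group is a second-moment counterpart of their bound on the probability that some agent visits a state-action pair.
For independent agents and stochastic costs, \citet{zzx} prove gap-dependent bounds for federated $Q$-learning.

\textbf{Single-agent RL.}
For stochastic costs the minimax regret is $\wt\Theta(\sqrt{H^3SAK})$ \citep{azar,dom}, and gap-dependent bounds are given by \citet{sj} and \citet{xmd}.
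For adversarial costs and unknown transitions, \citet{jin20} obtained $\wt O(H^2S\sqrt{AK})$.
\citet{kul} reached the optimal dependence on $S$, and \citet{lt} and \citet{zhang} then reached the optimal rate $\wt O(\sqrt{H^3SAK})$ against oblivious adversaries.
The last two papers control the transition error through temporal-difference residuals, and \citet{zhang} reduces it to a squared Hellinger distance.
Lemma~\ref{lem:worst} is a Bayesian, multi-agent counterpart of these ideas.
Single algorithms for both kinds of costs are given by \citet{jhl} and \citet{dwz}.
We use the self-bounding argument behind that line of work \citep{wl,zs}.

\textbf{Minimax duality.}
Bounding adversarial regret through a Bayesian problem goes back to \citet{aabr}.
\citet{bdkp} and \citet{ls} combined it with the analysis of Thompson sampling by \citet{rvr}, \citet{bs} used coordinate-wise entropies in this analysis, and \citet{bong} applied duality to MDPs.
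\citet{frss} derived high-probability bounds against adaptive adversaries from a Hellinger information ratio, and our Hellinger changes of measure follow \citet{fkqr}.
We obtain high probability differently, by reweighting the posterior with the algorithm's own excess regret.

\section{Preliminaries}

The MDP has $S$ states, $A\ge2$ actions and horizon $H$, and is played for $K$ episodes.
We call $u=(h,s)$ a \emph{node} and $z=(u,a)$ a \emph{pair}.
There are $Z=HSA$ pairs, and $\calZ_h$ is the set of pairs of step $h$.
Episodes start at a fixed node $u_1$.
After step $H$ they end at a terminal node, where all value functions are zero.
The transition function $p(u'\mid z)$ is fixed and unknown, and we write $pV(z)=\sum_{u'}p(u'\mid z)V(u')$.
A policy $\pi$ gives a distribution $\pi(\cdot\mid u)$ over actions at every node.

\textbf{Multi-agent interaction.}
Before episode $k$ the environment chooses cost distributions on $[0,1]$ with means $c^k(z)$, and a partition of the $m$ agents into groups of size at most $b\le m$.
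These choices may depend on all states and actions of earlier episodes.
For every pair $z$, each group then draws a cost and a next node from $p(\cdot\mid z)$.
All these draws are independent.
Agent $v$ follows a policy $\pi^{k,v}$, samples its actions privately, and receives the costs and next nodes drawn by its group.
After the episode the team sees all trajectories and the costs along them.
It does not see the partition.
The costs are \emph{stochastic} if $c^k=c$ for all $k$, and \emph{adversarial} in general.
A randomized adversary is covered by conditioning on its random seed.

\textbf{Occupancy measures.}
Let $q^\pi(z)$ and $q^\pi(u)$ be the probabilities that $\pi$ visits $z$ and $u$.
For every function $V$ on nodes that is zero at the terminal node, telescoping gives
\begin{equation}\label{eq:tele}
\langle q^\pi,c\rangle=V(u_1)+\sum_{z=(u,a)}q^\pi(z)\big(c(z)+pV(z)-V(u)\big).
\end{equation}

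\textbf{Regret.}
As in \citet{lrm}, performance is the regret of the worst agent,
\[
R_K=\max_{v\in[m]}\sum_{k=1}^K\langle q^{\pi^{k,v}},c^k\rangle-\min_\pi\sum_{k=1}^K\langle q^\pi,c^k\rangle .
\]
For stochastic costs, $\Delta(u,a)=Q^\star(u,a)-V^\star(u)$ is the gap of a pair, and by \eqref{eq:tele} an episode with policy $\pi$ has regret $\langle q^\pi,\Delta\rangle$.
If every node has a unique optimal action $a^\star(u)$, we set $\Delta(u)=\min_{a\ne a^\star(u)}\Delta(u,a)$ and
\[
\Gamma=\frac{H^2}{m}\sum_u\Big(\frac{b}{\Delta(u)}+\sum_{a\ne a^\star(u)}\frac{1}{\Delta(u,a)}\Big).
\]
Otherwise $\Gamma=\infty$.

\textbf{Additional notations.}
For a confidence parameter $\delta\in(0,1)$, let $\epsilon=1/\lceil 60H^2S^2AKm/\delta\rceil$ and $\tau=\log(1/\epsilon)$.
The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants only.
For nonnegative vectors, $d(P,Q)=\|\sqrt P-\sqrt Q\|_2$ is the Hellinger distance.
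We write $PY$ for the mean of a function $Y$ under a distribution $P$.

\section{The Challenges of Shared Randomness}

A group that reaches a node together can try at most $A$ different actions there.
So in the worst case a group of size $m_j$ is worth only $\min\{m_j,A\}$ agents, and a partition is worth
\[
\meff=\sum_j\min\{m_j,A\}.
\]
The following lower bound holds even when the partition is fixed and known.

\begin{theorem}\label{thm:lower}
Let $H,S\ge4$ and $N=(S-3)(\lfloor H/2\rfloor-1)\ge HS/20$.
Fix a partition, an algorithm, and $\Delta_1,\dots,\Delta_N\in(0,H/16]$.
There is a stochastic MDP with unique optimal actions and $N$ designated nodes such that the positive gaps at the $i$-th of them equal $\Delta_i$, all other positive gaps are at least $1/2$, and
\[
\E R_K\ge\sum_{i=1}^N\min\Big\{\frac{\Delta_iK}{4N},\ \frac{H^2A}{2^{11}\,\meff\,\Delta_i}\Big\}.
\]
For $K\ge HSA$, the worst-case expected regret is $\Omega(\sqrt{H^3SAK/\meff})$ for stochastic costs and $\Omega(H\sqrt K+\sqrt{H^3SAK/\meff})$ for oblivious adversarial costs.
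\end{theorem}

\begin{proof}[Proof sketch]
A waiting state sends each group to one of $N$ bandit nodes, chosen uniformly by the group's own draws.
An agent that tries to leave its group falls into a bad sink.
At a bandit node, one action is slightly more likely than the others to avoid that sink.
The team obtains at most $\meff/N$ samples per episode from each bandit node on average, and a testing argument finishes the proof.
See Appendix~\ref{app:lower}.
\end{proof}

A partition into $\lceil m/b\rceil$ groups of size at most $b$ has $\meff\le\min\{m,2Am/b\}\le 3Am/(A+b)$.
The worst-case bound then becomes $\Omega(\sqrt{H^3S(A+b)K/m})$.
If all $\Delta_i\le1/2$ and $K$ is large, the displayed bound is $\Omega(\Gamma)$.

There are two obstacles to matching these bounds.
One, identified by \citet{lrm}, is that optimistic policies keep a group on a single trajectory.
The other is that the usual confidence sets for $p$ enter the regret at first order, which costs a factor of $\sqrt{HS}$ for adversarial costs.
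Our approach uses neither optimism nor confidence sets.

\section{Shared Randomness -- Adversarial MDP}\label{sec:adv}

All agents will play the same stochastic policy $\pi^k$, so they all have the same regret.
Each agent replaces every observed cost $C$ by an independent Bernoulli bit with mean $C$.
The \emph{record} $o^k$ of episode $k$ consists of the $m$ trajectories and their bits, and takes finitely many values.
A \emph{rule} $\sigma$ maps each history $(o^1,\dots,o^{k-1})$ to a policy $\pi^k$.

We give each environment a budget $B$, which is essentially the regret bound we want for it (Eq.~\eqref{eq:budget}), and measure the excess by
\[
\psi=\min\{1,\max\{0,R_K-B\}\}.
\]
Algorithm~\ref{alg} plays an optimal mixed strategy in the game with loss $\psi^2$.

\begin{algorithm}[t]
\caption{\textsc{coop-TPM}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{input:} $H,S,A,K,m,\delta$.
\STATE \textbf{Draw} a rule $\sigma$ from a distribution that minimizes $\sup_{\theta\in\Theta}\E_\theta[\psi^2]$, where $\Theta$ is the class of environments defined in Appendix~\ref{app:alg}.
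\FOR{$k=1,\dots,K$}
\STATE \textbf{Play} $\pi^k=\sigma(o^1,\dots,o^{k-1})$ with every agent, sampling actions independently.
\STATE \textbf{Round} the observed costs to bits and form the record $o^k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

By the minimax theorem, the value of the game is small if every prior over environments has a good rule.
The algorithm is named after the rule we use, \emph{tilted posterior matching}:
\begin{equation}\label{eq:rule}
\pi^k(a\mid u)\ \propto\ \E\big[(\psi+\epsilon)\,(q^\star(u,a)+\epsilon)\ \big|\ o^1,\dots,o^{k-1}\big].
\end{equation}
Here $q^\star$ is the occupancy measure of the best policy in hindsight.
Without the factor $\psi+\epsilon$, the rule imitates the posterior mean of $q^\star$.
With it, the rule gives most weight to the runs on which it will exceed its budget.
Since $\psi$ depends on the rule, \eqref{eq:rule} is a fixed-point equation.

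\begin{theorem}\label{thm:adv}
For adversarial costs and groups of size at most $b$, \texttt{coop-TPM} satisfies with probability at least $1-\delta$,
\[
R_K=O\bigg(\tau H\sqrt K+\tau\sqrt{\frac{H^3S(A+b)K}{m}}+\tau^2H^3S^3A^2\bigg).
\]
\end{theorem}

By Theorem~\ref{thm:lower} this is optimal up to logarithmic factors, for all $m$ and $b$, once $K\ge H^4S^6A^4$.

\begin{proof}[Proof sketch for Theorem~\ref{thm:adv}]
Let $d_k(z)$ be the Hellinger distance between two forecasts of the record $o^k$, one with and one without the extra weight $q^\star(z)+\epsilon$ on the posterior.
An entropy argument shows that each of
\[
\sum_kd_k(z)^2,\qquad \sum_k\sum_a\pi^k(a\mid u)\,d_k(u,a)^2
\]
is $O(\tau^2)$.
The second bound has no factor of $A$.

The Bayesian regret of an episode is a sum over pairs of mean temporal-difference residuals.
The term of $z$ is about $d_k(z)$ times the standard deviation of the residual, averaged over the team.
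Two agents of a group both visit $(u,a)$ only if both pick $a$.
Hence averaging multiplies the sampling variance by $(1+b\pi^k(a\mid u))/m$.
The law of total variance and the two bounds above then give the second term of the theorem.
Uncertainty about $c^k$ is not averaged out, and it gives the first term.

The visit probabilities are also unknown.
Their error enters only when multiplied by another error, so it is bounded by a squared Hellinger distance.
These squares add up to the last term.
The full proof is in Appendix~\ref{app:alg}.
\end{proof}

\section{Shared Randomness -- Stochastic MDP}

With stochastic costs the same algorithm, with the same input, does better.

\begin{theorem}\label{thm:sto}
For stochastic costs and groups of size at most $b$, \texttt{coop-TPM} satisfies with probability at least $1-\delta$,
\[
R_K=O\bigg(\min\bigg\{\tau\sqrt{\frac{H^3S(A+b)K}{m}}+\tau^2H^3S^3A^2,\ \ \tau^2\Gamma+\tau^2H^5S^3A^2\bigg\}\bigg).
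\]
\end{theorem}

Under non-fresh randomness with $m\ge A$ we have $\Gamma\le2\sum_uH^2/\Delta(u)$, so only the second best action of each node counts in the leading term.
The factor $\tau^2$ cannot be replaced by $\tau$.
Already in bandits, $O(\log K)$ stochastic regret is incompatible with $\wt O(\sqrt K)$ regret against adaptive adversaries \citep{ac}.

\begin{proof}[Proof sketch for Theorem~\ref{thm:sto}]
The Bayesian regret of an episode is a function of the history alone.
We may therefore bound it in whichever way suits the environment that was actually drawn, even if the prior mixes stochastic and adversarial environments.
If the drawn environment is stochastic, uncertainty about $c^k$ is of second order, and the term $H\sqrt K$ disappears.
For the gap-dependent bound we write the Bayesian regret as a sum over two distinct actions at a common node.
At least one of them is suboptimal in the drawn environment, and we charge the term to it.
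This bounds the total Bayesian regret by $R_K/2+O(\tau^2\Gamma)$ plus lower order terms, which suffices.
\end{proof}

If the partition is known, we obtain the optimal rate also for groups of very different sizes.

\begin{corollary}
Let $H,S\ge4$ and fix any known partition.
For large $K$ the minimax regret is $\wt\Theta(\sqrt{H^3SAK/\meff})$ for stochastic costs and $\wt\Theta(H\sqrt K+\sqrt{H^3SAK/\meff})$ for oblivious adversarial costs.
\end{corollary}

\begin{proof}
Keep $\min\{m_j,A\}$ agents from group $j$, run \texttt{coop-TPM} on these $\meff$ agents, and let the others copy their policy.
Apply Theorems~\ref{thm:adv} and~\ref{thm:sto} with $b\le A$ and $\delta=1/K$, and Theorem~\ref{thm:lower}.
\end{proof}

\section{Conclusions and Future Work}

We determined how the individual regret of a team depends on the sharing of randomness, for adversarial costs, for stochastic costs and in terms of gaps.
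No knowledge of the setting is needed to attain these rates.
Two questions remain.
One is whether a polynomial-time algorithm has the same guarantees.
The other is the true size of the additive terms, which in our analysis pay for learning the whole transition function once for every pair.

\appendix

\paragraph{Additional notations.}
We use the following standard facts.
The distance $d$ is a metric, $d^2$ is jointly convex, and $d^2(P,Q)\le\|P-Q\|_1$.
Applying a Markov kernel or restricting to an event does not increase $d$.
For distributions, $d^2\le\min\{2,\KL\}$ and the total variation distance is at most $d$.
Finally, for distributions $P,Q,R$ and a function $Y$,
\begin{equation}\label{eq:com}
|PY-QY|\le d(P,Q)\,\big\|Y(\sqrt P+\sqrt Q)\big\|_2\le d(P,Q)\Big(2\sqrt{RY^2}+\|Y\|_\infty\big(d(P,R)+d(Q,R)\big)\Big),
\end{equation}
by the Cauchy--Schwarz and triangle inequalities.

\section{Lower bounds}\label{app:lower}

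The construction adapts those of \citet{dom} and \citet{lrm}.
Here the environment, and not the agent, decides when the waiting state is left.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The states are an initial state $w$, two absorbing states $s_+$ and $s_-$, and $S'=S-3$ bandit states.
Let $H'=\lfloor H/2\rfloor-1$ and $L=\lceil H/2\rceil/2\ge H/4$.
At a node $(h,w)$ with $h\le H'$, action $1$ moves to each bandit state with probability $1/(S'(H'-h+1))$ and otherwise stays at $w$.
The other actions move to $s_-$.
The designated nodes are the bandit states at steps $2,\dots,H'+1$.
At the $i$-th of them, action $a$ moves to $s_+$ with probability $1/2+\alpha_i\ind\{a=a_i\}$ and otherwise to $s_-$, where $\alpha_i=\Delta_i/L\le1/4$.
All remaining non-absorbing nodes move to $s_-$.

Costs are deterministic and have two parts.
Being in $s_-$ at a step $h>\lfloor H/2\rfloor$ costs $1/2$.
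Taking an action other than $1$ at a node that is not designated costs another $1/2$.
Thus an agent that misses $s_+$ pays at least $L$, and the gaps are as stated.

In each episode, the draws of a group for action $1$ at $w$ select one designated node uniformly at random.
It is the only designated node that the members of the group can reach.
Hence a policy $\pi$ reaches $s_+$ with probability at most $\frac1N\sum_i(1/2+\alpha_i\pi(a_i\mid i))$.
Since $V^\star(u_1)=L(1/2-\frac1N\sum_i\alpha_i)$, its regret in one episode is at least
\[
\frac1N\sum_{i=1}^N\Delta_i\big(1-\pi(a_i\mid i)\big).
\]

Draw $a_1,\dots,a_N$ independently and uniformly.
Fix $i$, condition on $a_j$ for all $j\ne i$, and let
\[
K_0=\min\big\{K-1,\lfloor NA/(32\alpha_i^2\meff)\rfloor\big\}.
\]
Let $P_a$ be the law of the first $K_0$ episodes and of the algorithm's internal randomness when $a_i=a$.
Let $P_0$ be this law when no action at node $i$ is favored.
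Let $n_a$ count the combinations of an episode $k\le K_0$ and a group in which some member tries $a$ at node $i$.
Group $j$ tries at most $\min\{m_j,A\}$ actions there, so $\sum_aP_0n_a\le K_0\meff/N$.
By the chain rule,
\[
\KL(P_0\|P_a)=-\tfrac12\log(1-4\alpha_i^2)\,P_0n_a\le4\alpha_i^2\,P_0n_a .
\]
Let $F_a$ be the average of $\pi^{k,v}(a\mid i)$ over all agents and $k\le K_0+1$, so that $\sum_aF_a=1$.
By Pinsker's and Jensen's inequalities,
\[
\frac1A\sum_aP_aF_a\le\frac1A+\sqrt{\frac{2\alpha_i^2K_0\meff}{NA}}\le\frac34 .
\]
So node $i$ contributes at least $\Delta_i(K_0+1)/(4N)\ge\min\{\Delta_iK/(4N),\,AL^2/(128\meff\Delta_i)\}$ to the expected average regret of the agents.
Summing over $i$ and fixing the worst $a_1,\dots,a_N$ proves the displayed bound.

For $K\ge HSA$, the choice $\Delta_i=\frac H{16}\sqrt{NA/(\meff K)}$ gives regret at least $\frac H{128}\sqrt{NAK/\meff}$.
This MDP is also an oblivious adversarial instance.
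For the term $H\sqrt K$, take an MDP that never leaves its initial state.
Give two actions independent fair bits as costs at every step of every episode, and give the others cost $1$.
Every agent has expected total cost at least $HK/2$.
By Khintchine's inequality, the best policy in hindsight has expected total cost $HK/2-\Omega(H\sqrt K)$.
\end{proof}

\section{The \texttt{coop-TPM} algorithm for adversarial and stochastic MDPs}\label{app:alg}

An \emph{environment} $\theta$ consists of $p$, the bound $b$, a label (adversarial or stochastic), and the maps that choose cost distributions and partitions from past trajectories.
An environment labeled stochastic has a fixed mean cost $c$.
Let $\Theta$ be the set of environments in which the entries of $p$, and of $c$ if the label is stochastic, are multiples of $\epsilon$.
The \emph{type} $\xi$ of $\theta\in\Theta$ consists of $b$, the label, $p$, and also $c$ if the label is stochastic.
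The number $n$ of types satisfies $\log n\lesssim HS^2A\tau$.

Let $M=\sqrt{H^3S(A+b)K/m}$, and let $C_0$ be an absolute constant fixed below.
The budget is
\begin{equation}\label{eq:budget}
B=\begin{cases}
C_0\big(\tau H\sqrt K+\tau M+\tau^2H^3S^3A^2\big)&\text{(adversarial)},\\[2pt]
\min\big\{C_0(\tau M+\tau^2H^3S^3A^2),\ \tfrac12R_K+C_0\tau^2(\Gamma+H^5S^3A^2)\big\}&\text{(stochastic)}.
\end{cases}
\end{equation}
The set $\Sigma$ of rules is a compact convex subset of a Euclidean space.
For fixed $\theta$ and $o^1,\dots,o^K$, the probability of these records, $R_K$ and $\psi$ are continuous in $\sigma$.
Let $q^\star$ be the occupancy measure of a best deterministic policy in hindsight, with ties broken in a fixed order.
It is a function of $\theta$ and the records only.

Fix a finitely supported prior $\nu$ on $\Theta$.
Together with a rule it defines a finite probability space, whose outcomes are $(\theta,o^1,\dots,o^K)$.
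Let $\calF_k$ be generated by $o^1,\dots,o^{k-1}$, and write $\E_k=\E[\,\cdot\mid\calF_k]$.
Define
\[
\phi=\psi+\epsilon\in[\epsilon,2],\qquad f_z=\phi\cdot(q^\star(z)+\epsilon),\qquad x_k(z)=\frac{\E_kf_z}{\E_k\phi},\qquad x_k(u)=\sum_ax_k(u,a).
\]

\begin{lemma}[Tilted Posterior Matching]\label{lem:fix}
There is a rule under which $\pi^k(a\mid u)=x_k(u,a)/x_k(u)$ almost surely, for all $k,u,a$.
\end{lemma}

\begin{proof}
Let $\Sigma'$ be the compact convex set of rules that give every action probability at least $\epsilon/2$.
The probability of a history is a product of action probabilities and a factor that does not depend on the rule.
So the histories of positive probability are the same for all $\sigma\in\Sigma'$.
Map $\sigma$ to the rule that plays $x_k(u,a)/x_k(u)$, computed under $\sigma$, at these histories, and plays uniformly at the others.
This map is continuous.
It takes values in $\Sigma'$, because $x_k(u,a)\ge\epsilon$ and $x_k(u)\le1+A\epsilon\le2$.
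Brouwer's theorem gives a fixed point.
\end{proof}

We analyze this rule.
Let $\Lambda_k$ be the law of $o^k$ given $\theta$ and $\calF_k$.
For a nonnegative random variable $f$ with $\E_kf>0$, define
\[
\E_k^fX=\frac{\E_k[fX]}{\E_kf},\qquad \Lambda_k^f=\E_k^f\Lambda_k .
\]
Thus $\Lambda_k^1$ is the law of $o^k$ given $\calF_k$.
In general $\Lambda_k^f$ reweights only the environment.
It need not be the law of $o^k$ under $\E_k^f$, since $f$ may depend on $o^k$.
By definition,
\begin{equation}\label{eq:tilt}
x_k(z)\,\E_k^{f_z}X=\E_k^\phi\big[(q^\star(z)+\epsilon)X\big].
\end{equation}
The \emph{Bayesian regret} of episode $k$ is the $\calF_k$-measurable quantity
\[
r_k=\E_k^\phi\langle q^{\pi^k}-q^\star,c^k\rangle .
\]

\subsection{The good event}

The first order quantities are
\[
d_k(z)=d(\Lambda_k^{f_z},\Lambda_k^\phi),\qquad D_k(u)^2=\sum_a\pi^k(a\mid u)\,d_k(u,a)^2 .
\]
For the second order quantities, let $\bar\Lambda_k=\E[\Lambda_k\mid\calF_k,\xi]$ be the forecast that knows the realized type.
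For a type $i$, let $f^{(i)}=f\,\ind\{\xi=i\}$.
Define
\begin{align*}
\zeta_k(f)&=\sum_i\frac{\E_kf^{(i)}}{\E_kf}\,d^2\big(\Lambda_k^{f^{(i)}},\bar\Lambda_k\big),\\
\calE_k&=Z\epsilon+Z\zeta_k(\phi)+\sum_{u,a}\big(1+A\pi^k(a\mid u)\big)\,\zeta_k(f_{u,a}).
\end{align*}
Here and below, terms of weight zero are omitted.
By convexity and the triangle inequality,
\begin{equation}\label{eq:dz}
d^2(\Lambda_k^f,\bar\Lambda_k)\le\zeta_k(f),\qquad\sum_zd_k(z)^2\le2\calE_k .
\end{equation}

\begin{lemma}[The Good Event]\label{lem:good}
There is an event $\mathbb G$ of probability at least $1-8Z\epsilon$ on which, for all $z,u,h$,
\[
\sum_kd_k(z)^2\lesssim\tau^2,\qquad\sum_kD_k(u)^2\lesssim\tau^2,\qquad\sum_k\sum_{z\in\calZ_h}x_k(z)d_k(z)^2\lesssim\tau^2,
\]
and $\sum_k\calE_k\lesssim H^2S^3A^2\tau^2$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:info} to four kinds of families: $\{\phi\}$, each singleton $\{f_z\}$, each $\{f_{u,a}\}_a$, and each $\{f_z\}_{z\in\calZ_h}$.
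Their sums lie in $[\epsilon^2,4]$.
Their weights in that lemma are $1$, $1$, $\pi^k(a\mid u)$ and $x_k(z)/(1+SA\epsilon)$, and the resulting bounds are $O(\tau^2)$.
Since $d_k(z)^2\le2d^2(\Lambda_k^{f_z},\Lambda_k^1)+2d^2(\Lambda_k^\phi,\Lambda_k^1)$, the first three claims follow.

Next let $\nu_k(i)=\Pr[\xi=i\mid\calF_k]$ and $\Phi_k=\nu_k(\xi)^{-1/2}\ge1$.
Then $\E\Phi_1\le\sqrt n$, and Bayes' rule gives
\[
\E[\Phi_{k+1}\mid\calF_k,\xi]=\Phi_k\sum_o\sqrt{\bar\Lambda_k(o)\Lambda_k^1(o)}=\Phi_k\big(1-\tfrac12d^2(\bar\Lambda_k,\Lambda_k^1)\big).
\]
By Lemma~\ref{lem:super}, $\sum_kd^2(\bar\Lambda_k,\Lambda_k^1)\le\log n+2\tau$ with probability at least $1-\epsilon$.

Finally, apply Lemma~\ref{lem:info} to the families of the first three kinds with every member $f$ split into its parts $f^{(i)}$.
These families have at most $An$ members, so the bounds are $O(HS^2A\tau^2)$.
By the triangle inequality through $\Lambda_k^1$, each of
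\[
\sum_k\zeta_k(\phi),\qquad\sum_k\zeta_k(f_z),\qquad\sum_k\sum_a\pi^k(a\mid u)\zeta_k(f_{u,a})
\]
is $O(HS^2A\tau^2)$.
As $KZ\epsilon\le1$, the bound on $\sum_k\calE_k$ follows.
We used at most $8Z$ events, each of which fails with probability at most $\epsilon$.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:adv} and~\ref{thm:sto}}

\begin{proof}
\textbf{The Bayesian regret is within budget.}
Let $\omega_k(u,a)=(1+b\pi^k(a\mid u))/m$, where $b$ belongs to the realized type.
On $\mathbb G$,
\[
\sum_{k,z}\omega_k(z)d_k(z)^2=\frac1m\sum_{k,z}d_k(z)^2+\frac bm\sum_{k,u}D_k(u)^2\lesssim\frac{HS(A+b)}{m}\,\tau^2 .
\]
Sum Lemma~\ref{lem:worst} over $k$ and use the Cauchy--Schwarz inequality.
On $\mathbb G$ this gives
\[
\sum_kr_k\lesssim\tau M+\ind\{\text{adversarial}\}\,\tau H\sqrt K+\tau^2H^3S^3A^2 .
\]
Now suppose that the realized type is stochastic and $\Gamma<\infty$.
On $\mathbb G$, for every node $u$,
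\begin{align*}
\sum_k\sum_{a\ne a^\star(u)}\frac{\omega_k(u,a)\big(d_k(u,a)^2+D_k(u)^2\big)}{\Delta(u,a)}
&\le\sum_{a\ne a^\star(u)}\frac{\sum_k\big(d_k(u,a)^2+D_k(u)^2\big)}{m\Delta(u,a)}+\frac{2b\sum_kD_k(u)^2}{m\Delta(u)}\\
&\lesssim\frac{\tau^2}{m}\Big(\frac b{\Delta(u)}+\sum_{a\ne a^\star(u)}\frac1{\Delta(u,a)}\Big).
\end{align*}
Summing Lemma~\ref{lem:gap} over $k$ therefore gives $\sum_kr_k\le\frac12R_K+O(\tau^2\Gamma+\tau^2H^5S^3A^2)$.
These estimates use no property of $\phi$ other than $\phi\in[\epsilon,2]$, so their constants do not depend on $C_0$.
We fix $C_0$ large enough that $\sum_kr_k\le B$ on $\mathbb G$.

\textbf{The excess is small under the prior.}
Let $U=R_K-\sum_kr_k$, so $|U|\le2HK$.
For each $k$ we have $\E[\phi\langle q^{\pi^k}-q^\star,c^k\rangle]=\E[r_k\E_k\phi]=\E[\phi r_k]$, and hence $\E[\phi U]=0$.
On $\mathbb G$ we have $\psi U\ge\psi(R_K-B)\ge\psi^2$.
Therefore
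\[
0=\epsilon\,\E U+\E[\psi U]\ge-2HK\epsilon+\E\psi^2-(2HK+1)\Pr[\neg\mathbb G],
\]
which gives $\E\psi^2\le26HKZ\epsilon\le\delta/2$.

\textbf{From priors to all of $\Theta$.}
We use the following case of the minimax theorem of \citet{fan}.
Let $\mathcal X$ be a compact convex subset of a Hausdorff topological vector space and $\mathcal Y$ a convex set.
If $J:\mathcal X\times\mathcal Y\to\mathbb R$ is affine in each argument and continuous in the first, then $\min_{\mathcal X}\sup_{\mathcal Y}J=\sup_{\mathcal Y}\min_{\mathcal X}J$.
Take for $\mathcal X$ the probability measures on $\Sigma$ with the weak topology, for $\mathcal Y$ the finitely supported priors on $\Theta$, and $J=\E\psi^2$.
We have shown that the right-hand side is at most $\delta/2$.
So the distribution in Algorithm~\ref{alg} exists, and for every $\theta\in\Theta$ it satisfies $\Pr[R_K\ge B+1]\le\E\psi^2\le\delta/2$.
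After rearranging in the gap-dependent case, $R_K<B+1$ gives both theorems for $\theta\in\Theta$.

\textbf{Removing the grid.}
Given any environment, form $\theta'\in\Theta$ as follows.
Move each entry of $p$ by at most $\epsilon$.
If the costs are stochastic, round $c$ down to $c'$ and multiply the realized costs at $z$ by $c'(z)/c(z)$ whenever $c(z)>0$.
Keep everything else.
The two runs can be coupled so that their records differ with probability at most $2KmZS\epsilon\le\delta/2$.
When the records agree, so do the policies and the adversary's choices.
All value functions and $Q$-functions of the two environments differ by at most $\kappa=2H^2S\epsilon\le1/(4mK)$.
So the two regrets differ by at most $2K\kappa\le1$, and the worst-case bounds carry over.
If $\Delta(u)<1/(mK)$ for some $u$, then $\Gamma\ge HK\ge R_K$ and the gap-dependent bound is trivial.
Otherwise $\theta'$ has the same unique optimal actions and at least half the gaps, so its value of $\Gamma$ is at most twice the original one.
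\end{proof}

\subsection{Bounding the Bayesian regret of one episode}\label{app:one}

Here and in Lemmas~\ref{lem:comp} and~\ref{lem:occ} we fix $k$, the history and the realized type, and drop the index $k$.
Let $\bar p$ be the transition function of the realized type, $\bar q$ the occupancy measure of $\pi=\pi^k$ under $\bar p$, and $\bar\E$ the expectation given the history and this type.
These are held fixed, as are $b$, $\omega$, the label and the gaps.
The symbols $p$, $c=c^k$, $q=q^{\pi^k}$ and $q^\star$ denote random variables that are averaged by $\E^f$.
We write $\hat p(\cdot\mid z)=\E^{f_z}p(\cdot\mid z)$.

\begin{lemma}[Worst-Case Bound]\label{lem:worst}
It holds that
\[
r\lesssim H\sqrt{\sum_z\omega(z)d(z)^2}+\ind\{\text{adversarial}\}\sqrt{H\sum_zx(z)d(z)^2}+H\calE .
\]
\end{lemma}

\begin{proof}
Let $\hat V$ and $\hat Q$ be the value function and $Q$-function of $\pi$ in the MDP with transitions $\hat p$ and costs $\E^{f_z}c(z)$.
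They are determined by the history.
Put $\mu_z=c(z)+p\hat V(z)\in[0,H]$, so that $\hat Q(z)=\E^{f_z}\mu_z$.
Since $\hat V(u)=\sum_a\pi(a\mid u)\hat Q(u,a)$, Eq.~\eqref{eq:tele} gives
\[
\langle q-q^\star,c\rangle=\sum_zq(z)\big(\mu_z-\hat Q(z)\big)-\sum_{z=(u,a)}q^\star(z)\big(\mu_z-\hat V(u)\big).
\]
By \eqref{eq:tilt} and Lemma~\ref{lem:fix},
\[
\E^\phi\sum_{z=(u,a)}(q^\star(z)+\epsilon)\big(\mu_z-\hat V(u)\big)=\sum_ux(u)\sum_a\pi(a\mid u)\big(\hat Q(u,a)-\hat V(u)\big)=0 .
\]
Hence $r\le\epsilon HZ+\sum_z\E^\phi[q(z)(\mu_z-\E^{f_z}\mu_z)]$.

Apply Lemma~\ref{lem:comp}(b) with $f=\phi$ and $f'=f_z$, taking for $G$ the cost bit at $z$ plus $\hat V$ of the next node.
Let $\mathbb V(z)$ be the variance of $\hat V$ under $\bar p(\cdot\mid z)$.
Then $\mathrm{var}(G)\le2+2\mathbb V(z)$.
Given the type, only the term $c(z)$ of $\mu_z$ is random, and it is not random if the type is stochastic.
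Thus
\begin{equation}\label{eq:r}
r\lesssim\sum_z\sqrt{\omega(z)\bar q(z)(1+\mathbb V(z))}\,d(z)+\ind\{\text{adversarial}\}\sum_z\bar q(z)d(z)+H\calE .
\end{equation}

We bound $W=\sum_z\bar q(z)\mathbb V(z)$ by a total variance argument, as in \citet{azar}.
Flow conservation and Jensen's inequality give $\sum_z\bar q(z)\,\bar p(\hat V^2)(z)\le\sum_z\bar q(z)\hat Q(z)^2$.
Hence
\[
W\le\sum_z\bar q(z)\big(\hat Q(z)^2-(\bar p\hat V(z))^2\big)\le2H^2+2H\sum_z\bar q(z)\big|(\hat p-\bar p)\hat V(z)\big| .
\]
Let $e(z)=d(\hat p(\cdot\mid z),\bar p(\cdot\mid z))$.
Eq.~\eqref{eq:com}, applied to $\hat V-\bar p\hat V(z)$, gives $|(\hat p-\bar p)\hat V(z)|\le2\sqrt{\mathbb V(z)}\,e(z)+He(z)^2$.
By Lemma~\ref{lem:comp}(c), $\sum_z\bar q(z)e(z)^2\le4\calE$.
So $W\le2H^2+8H\sqrt{W\calE}+8H^2\calE$, that is, $W\lesssim H^2(1+\calE)$.

Let $I=\sum_z\omega(z)d(z)^2$.
Since $\omega\le2$, Eq.~\eqref{eq:dz} gives $I\le4\calE$.
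The first sum in \eqref{eq:r} is therefore at most $\sqrt{(H+W)I}\lesssim H\sqrt I+H\calE$.
For the second sum,
\[
\sum_z\bar q(z)d(z)\le\sqrt{H\sum_z\bar q(z)d(z)^2}\le\sqrt{H\sum_zx(z)d(z)^2}+\sqrt H\max_z\big|\sqrt{\bar q(z)}-\sqrt{x(z)}\big|\sqrt{\sum_zd(z)^2}.
\]
The last term is at most $4H\calE$ by Lemma~\ref{lem:occ} and Eq.~\eqref{eq:dz}.
\end{proof}

\begin{lemma}[Gap-Dependent Bound]\label{lem:gap}
If the realized type is stochastic and has unique optimal actions, then
\[
r\le\frac12\langle\bar q,\Delta\rangle+64H^2\sum_u\sum_{a\ne a^\star(u)}\frac{\omega(u,a)\big(d(u,a)^2+D(u)^2\big)}{\Delta(u,a)}+O(H^3\calE).
\]
\end{lemma}

\begin{proof}
Let $V$ and $Q$ be the value function and $Q$-function of $\pi$ in the random MDP $(p,c)$.
By \eqref{eq:tele}, $\langle q-q^\star,c\rangle=\sum_{u,a}q^\star(u,a)(V(u)-Q(u,a))$.
Expand $V(u)=\sum_a\pi(a\mid u)Q(u,a)$, and use \eqref{eq:tilt} and Lemma~\ref{lem:fix}:
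\[
r\le\epsilon HZ+\sum_u\sum_{a\ne a'}\pi(a'\mid u)\,x(u,a)\,\big|\E^{f_{u,a'}}Q(u,a)-\E^{f_{u,a}}Q(u,a)\big| .
\]
We have $x(z)\le2\bar q(z)+2(\sqrt{x(z)}-\sqrt{\bar q(z)})^2$.
By Lemma~\ref{lem:occ}, replacing $x$ by $2\bar q$ therefore costs at most $16H^3\calE$.

Now apply Lemma~\ref{lem:comp}(a) at $z=(u,a)$, taking for $G$ the sum of the cost bits from $z$ onward.
Its mean is $Q(z)$, which is determined by a stochastic type.
So $\beta\le H\sqrt{\omega(z)\bar q(z)}$.
The second order terms add up to $O(H\calE)$, because
\[
\sum_{a,a'}\pi(a'\mid u)\big(\zeta(f_{u,a})+\zeta(f_{u,a'})\big)=\sum_a\big(1+A\pi(a\mid u)\big)\zeta(f_{u,a}).
\]
We obtain $r\le4H\sum_uT_u+O(H^3\calE)$, where
\[
T_u=\sum_{a\ne a'}\pi(a'\mid u)\sqrt{\omega(u,a)\bar q(u,a)}\,\big(d(u,a)+d(u,a')\big).
\]

Fix $u$ and write $a^\star=a^\star(u)$.
For each $a\ne a^\star$, the sum over $a'$ is at most $\sqrt{\omega(u,a)\bar q(u,a)}\,(d(u,a)+D(u))$ by Jensen's inequality.
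In the remaining terms $a=a^\star$ and $a'\ne a^\star$.
Since $\pi(a'\mid u)\,\omega(u,a^\star)\le\omega(u,a')$,
\[
\pi(a'\mid u)\sqrt{\omega(u,a^\star)\bar q(u,a^\star)}\le\sqrt{\omega(u,a')\bar q(u,a')}\,\sqrt{\pi(a^\star\mid u)} .
\]
Also $\sqrt{\pi(a^\star\mid u)}\,d(u,a^\star)\le D(u)$.
Together,
\[
T_u\le2\sum_{a\ne a^\star}\sqrt{\omega(u,a)\bar q(u,a)}\,\big(d(u,a)+D(u)\big).
\]
The claim follows by applying $8H\sqrt{\omega\bar q}\,(d+D)\le\frac12\bar q\Delta+64H^2\omega(d^2+D^2)/\Delta$ to each term.
\end{proof}

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:super}
Let $\Phi_k\ge\alpha>0$ and $y_k\ge0$ be adapted to a filtration $(\mathcal G_k)$, with $\E[\Phi_{k+1}\mid\mathcal G_k]\le(1-y_k)\Phi_k$.
Then $\sum_{k\le K}y_k\le\log(\E\Phi_1/(\alpha\epsilon))$ with probability at least $1-\epsilon$.
\end{lemma}

\begin{proof}
Since $1-y\le e^{-y}$, the process $\Phi_k\exp(\sum_{j<k}y_j)$ is a supermartingale.
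Apply Markov's inequality at time $K+1$.
\end{proof}

\begin{lemma}[Information Bound]\label{lem:info}
Let $g_1,\dots,g_J\ge0$ be functions of $(\theta,o^1,\dots,o^K)$ with $g=\sum_jg_j\in[\epsilon^2,4]$, and let $\ell=1+2\log(4J/\epsilon^2)$.
With probability at least $1-\epsilon$,
\[
\sum_{k=1}^K\sum_{j=1}^J\frac{\E_kg_j}{\E_kg}\,d^2(\Lambda_k^{g_j},\Lambda_k^1)\le2\ell\log\frac{4\ell}{\epsilon^3}.
\]
\end{lemma}

\begin{proof}
Divide all $g_j$ by $4$, so that $g\in[\alpha,1]$ with $\alpha=\epsilon^2/4$.
Let $X_{j,k}=\E_kg_j$, $X_k=\E_kg$ and $F_{j,k}=\E[g_j\mid\calF_k,\theta]$.
With $\eta(t)=t\log(1/t)$, define
\[
\Phi_k=X_k+\sum_j\eta(X_{j,k})+\E_k\sum_j\eta(F_{j,k}).
\]
If $t_j\ge0$ and $t=\sum_jt_j\in[\alpha,1]$, concavity gives $0\le\sum_j\eta(t_j)\le t\log(J/\alpha)$.
Hence $\alpha\le X_k\le\Phi_k\le\ell X_k$.

Let $P_j$ be the law of $o^k$ under $\E_k^{g_j}$.
Its density with respect to $\Lambda_k^1$ is $X_{j,k+1}/X_{j,k}$, so
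\[
X_{j,k}\,\KL(P_j\|\Lambda_k^1)=\eta(X_{j,k})-\E_k\eta(X_{j,k+1}).
\]
Under $\E_k^{g_j}$ and given $\theta$, the law of $o^k$ has density $F_{j,k+1}/F_{j,k}$ with respect to $\Lambda_k$.
Averaging these two laws over $\theta$ under $\E_k^{g_j}$ gives $P_j$ and $\Lambda_k^{g_j}$.
By joint convexity of the KL divergence,
\[
X_{j,k}\,\KL(P_j\|\Lambda_k^{g_j})\le\E_k\big[\eta(F_{j,k})-\eta(F_{j,k+1})\big].
\]
Moreover $d^2(\Lambda_k^{g_j},\Lambda_k^1)\le2\KL(P_j\|\Lambda_k^{g_j})+2\KL(P_j\|\Lambda_k^1)$, and $X_k$ is a martingale.
Therefore
\[
\Phi_k-\E_k\Phi_{k+1}\ge\frac12\sum_jX_{j,k}\,d^2(\Lambda_k^{g_j},\Lambda_k^1)\ge\Phi_k\cdot\frac1{2\ell}\sum_j\frac{X_{j,k}}{X_k}\,d^2(\Lambda_k^{g_j},\Lambda_k^1).
\]
Apply Lemma~\ref{lem:super}, noting that $\Phi_1\le\ell$.
\end{proof}

The last two lemmas use the conventions of Appendix~\ref{app:one}.
The \emph{continuation} from a pair $z$ is the part of one agent's record that follows its action at $z$, starting with the cost bit.
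Given $\theta$ and the history, its law is that of an agent started at $z$ that then follows $\pi$.
This law is defined even if $q(z)=0$.

\begin{lemma}[Comparing Two Weightings]\label{lem:comp}
Fix $z=(u,a)$ and a function $G$ of the continuation from $z$, with values in $[0,H]$.
Let $\mu$ be its mean given $\theta$, and let $\bar\mu=\bar\E\mu$.
Let $\mathrm{var}(G)$ be the mean of $(G-\bar\mu)^2$ given $\theta$, averaged under $\bar\E$, and put
\[
\beta^2=\omega(z)\,\bar q(z)\,\mathrm{var}(G)+\bar q(z)^2\,\bar\E(\mu-\bar\mu)^2 .
\]
For positive random variables $f,f'$ and $\zeta=\zeta(f)+\zeta(f')$:
\begin{enumerate}
\item[(a)] $\bar q(z)\,|\E^f\mu-\E^{f'}\mu|\le2\beta\,d(\Lambda^f,\Lambda^{f'})+4H\zeta$;
\item[(b)] $|\E^f[q(z)(\mu-\E^{f'}\mu)]|\le2\beta\,d(\Lambda^f,\Lambda^{f'})+9H\zeta$;
\item[(c)] $\bar q(z)\,d^2\big(\E^fp(\cdot\mid z),\bar p(\cdot\mid z)\big)\le4\zeta(f)$.
\end{enumerate}
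\end{lemma}

\begin{proof}
Write $\bar q$ for $\bar q(z)$.
Let $Y_v=\ind\{v\text{ visits }z\}(G^v-\bar\mu)$, where $G^v$ is $G$ evaluated on the continuation of agent $v$.
Let $Y=\frac1m\sum_vY_v$.
This is a function of the record with $|Y|\le H$, and its mean given $\theta$ is $q(z)(\mu-\bar\mu)$.

\textbf{Second moment.}
Condition on an environment of the realized type.
If $v$ and $v'$ are in different groups, then $Y_v$ and $Y_{v'}$ are independent, and $Y_vY_{v'}$ has mean $\bar q^2(\mu-\bar\mu)^2$.
Suppose that $v\ne v'$ are in the same group.
Let every agent draw its action for node $u$ in advance, and let $\chi_v$ indicate that agent $v$ drew $a$.
Then
\[
|Y_vY_{v'}|\le\tfrac12\big(Y_v^2\chi_{v'}+Y_{v'}^2\chi_v\big),
\]
and $\chi_{v'}$ is independent of $Y_v$.
So the mean of $Y_vY_{v'}$ is at most $\pi(a\mid u)$ times the mean of $Y_v^2$.
There are at most $mb$ such ordered pairs of agents.
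Adding the $m$ diagonal terms and averaging under $\bar\E$ gives $\bar\Lambda Y^2\le\beta^2$.
By \eqref{eq:com} with $R=\bar\Lambda$, and by \eqref{eq:dz},
\begin{equation}\label{eq:Y}
|\Lambda^fY-\Lambda^{f'}Y|\le2\beta\,d(\Lambda^f,\Lambda^{f'})+2H\zeta .
\end{equation}

\textbf{Splitting by type.}
Let $w_i=\E^f\ind\{\xi=i\}$ and $d_i=d(\Lambda^{f^{(i)}},\bar\Lambda)$, so that $\zeta(f)=\sum_iw_id_i^2$.
On type $i$ the visit probability $q(z)$ is a constant $q_i$.
Let $\gamma_i$ and $\bar\gamma$ be the law of the continuation averaged under $\E^{f^{(i)}}$ and under $\bar\E$, and let $\mu_i=\gamma_iG$.
Restrict the record to the event that agent $1$ visits $z$, and keep only that agent's continuation.
This gives
\[
d_i^2\ge d^2(q_i\gamma_i,\bar q\bar\gamma)=(\sqrt{q_i}-\sqrt{\bar q})^2+\sqrt{q_i\bar q}\;d^2(\gamma_i,\bar\gamma)\ge\tfrac14(\sqrt{q_i}+\sqrt{\bar q})^2\,d^2(\gamma_i,\bar\gamma),
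\]
where the last step uses $d^2(\gamma_i,\bar\gamma)\le4$.
The next-node marginals of $\gamma_i$ and $\bar\gamma$ are the transition probabilities of type $i$ and of the realized type.
So (c) follows by convexity of $d^2$.
The same display gives
\begin{equation}\label{eq:two}
|\sqrt{q_i}-\sqrt{\bar q}|\le d_i,\qquad(\sqrt{q_i}+\sqrt{\bar q})\,|\mu_i-\bar\mu|\le2Hd_i,\qquad|q_i-\bar q|\,|\mu_i-\bar\mu|\le2Hd_i^2 .
\end{equation}

\textbf{Parts (a) and (b).}
We have $\Lambda^fY=\sum_iw_iq_i(\mu_i-\bar\mu)$ and $\E^f\mu=\sum_iw_i\mu_i$.
By \eqref{eq:two}, $|\Lambda^fY-\bar q(\E^f\mu-\bar\mu)|\le2H\zeta(f)$.
The same holds for $f'$, and together with \eqref{eq:Y} this proves (a).
For (b), write
\[
\E^f\big[q(z)(\mu-\E^{f'}\mu)\big]=\bar q(\E^f\mu-\E^{f'}\mu)+\sum_iw_i(q_i-\bar q)(\mu_i-\bar\mu)+(\bar\mu-\E^{f'}\mu)\sum_iw_i(q_i-\bar q).
\]
The middle term is at most $2H\zeta$ in absolute value.
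For the last term, \eqref{eq:two} gives $|q_i-\bar q|\le2\sqrt{\bar q}\,d_i+d_i^2$, and its version for $f'$ gives $\sqrt{\bar q}\,|\bar\mu-\E^{f'}\mu|\le2H\sqrt{\zeta(f')}$.
So the last term is at most $4H\sqrt{\zeta(f)\zeta(f')}+H\zeta(f)\le3H\zeta$ in absolute value.
Now use (a).
\end{proof}

\begin{lemma}\label{lem:occ}
For every $h$, $\sum_{z\in\calZ_h}\big(\sqrt{x(z)}-\sqrt{\bar q(z)}\big)^2\le8H\calE$.
\end{lemma}

\begin{proof}
Let $x_h$ and $\bar q_h$ be the restrictions to $\calZ_h$, and let $\rho_h=d(x_h,\bar q_h)$.
Both vectors split the mass of each node according to $\pi$, so $\rho_h$ is also the distance between their node marginals.
We have $x(u)=\E^\phi q^\star(u)+A\epsilon$, which gives $\rho_1^2\le SA\epsilon$.
For a node $u'$ of step $h+1$, Eq.~\eqref{eq:tilt} gives
\[
(x_h\hat p)(u'):=\sum_{z\in\calZ_h}x(z)\hat p(u'\mid z)=\E^\phi q^\star(u')+\epsilon\sum_{z\in\calZ_h}\E^\phi p(u'\mid z).
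\]
So $x_h\hat p$ is within $2SA\epsilon$ of the node marginal of $x_{h+1}$ in $\ell_1$ distance.
By the triangle inequality, data processing and Lemma~\ref{lem:comp}(c),
\[
\rho_{h+1}\le\sqrt{2SA\epsilon}+d(x_h\hat p,\bar q_h\hat p)+d(\bar q_h\hat p,\bar q_h\bar p)\le\sqrt{2SA\epsilon}+\rho_h+2\sqrt{\sum_{z\in\calZ_h}\zeta(f_z)} .
\]
Unrolling and using the Cauchy--Schwarz inequality, $\rho_h^2\le4H^2SA\epsilon+8H\sum_z\zeta(f_z)\le8H\calE$.
\end{proof}

\end{document}
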